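# Optimal Linear Fusion of Signal-Plus-Noise Matrices: A Short Proof by Tilting One Diagonal Entry

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several noisy symmetric matrices share a rank-one signal, which is estimated by the top eigenvector of a weighted sum. Nayar and Nadakuditi found the optimal weights for Wigner noise, and a formula for the accuracy of the estimate for orthogonally invariant noise. We derive both results from one elementary lemma: after an exponential tilt, a diagonal entry of an invariant matrix is close to the R-transform of its spectrum. The argument does not use the semicircle law, free probability or any theorem on spiked matrices.**

## I. Introduction

When sensors of unequal quality observe the same latent factor, a plain average of their outputs wastes information. Nayar and Nadakuditi [1] study how to weight $q$ observations

$$\widetilde X_i=X_i+\theta_i uu^T, \tag{1}$$

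where $u\in\mathbb R^N$ is a unit vector and the $X_i$ are independent real symmetric noise matrices. Their Theorem 1 says that for Wigner noise the best weights are proportional to the $\theta_i$. Their Theorems 2 and 3 and Corollary 2 give the accuracy formula for invariant noise that their algorithm OptFuse maximizes. We prove both results.

The proofs in [1] are brief because they quote the spiked matrix theorem of [2]. That theorem needs the limiting spectrum of the noise and the absence of noise outliers. For Wigner noise these come from the semicircle law and a norm theorem [3], and an arbitrary $u$ also requires an isotropic law. For sums of invariant matrices they come from asymptotic freeness, additivity of the R-transform [4] and strong convergence [5]. A newer route to the Wigner case uses sharp matrix concentration and universality [6], [7].

Our contribution is to replace these inputs by Lemma 1 below. A tilted Gaussian matrix is exactly a spiked one, so the lemma and interlacing locate the outlier in a few lines. A tilted sum is the sum of the tilted summands, so additivity of the R-transform becomes additivity of a diagonal entry. Deleting that entry's row and column then rules out noise outliers. Beyond textbook facts we quote only Talagrand's concentration inequality, for non-Gaussian Wigner entries, and [3], in a remark on a borderline moment condition.

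The closest earlier work is by Guionnet and Maïda. In [8] they relate the tilted entry to the R-transform, and Lemma 1 is a uniform, finite-dimensional form of that relation. They also prove additivity there, using concentration on the orthogonal group and a second moment computation. In [9] they use tilting to obtain large deviations for the top eigenvalue of a sum, taking asymptotic freeness as an input. The two interlacing arguments that let us avoid those steps appear to be new. Other borrowed devices are credited where they occur.

Section II treats Wigner noise and Section III invariant noise. Section IV gives two examples showing where the statements in [1] need correction, and Section V concludes.

## II. Optimal weights for Wigner noise

Let $u$ be arbitrary and deterministic. Let each $X_i$ be a *Wigner matrix*: its entries on and above the diagonal are independent and centered, with variance $2/N$ on the diagonal and $1/N$ off it. Some tail condition is implicit in [1] and cannot be omitted (Section IV). We assume that, for some $C,\eta>0$,

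$$\mathbb E (X_i)_{kl}^4\le CN^{-2},\qquad \max_{k,l}|(X_i)_{kl}|\le N^{-\eta}\ \text{ for all large }N,\text{ a.s.} \tag{2}$$

By a union bound along $N=2^j$, this holds if the entries of $\sqrt N X_i$ come from an infinite array with bounded moments of some order above four. The remark after Lemma 3 covers i.i.d. arrays with only four moments.

Write $X(w)=\sum_i w_iX_i$ and $\theta(w)=\sum_i w_i\theta_i$. Let $\tilde u(w)$ be any top unit eigenvector of $\sum_i w_i\widetilde X_i$. Bottom eigenvectors are covered by replacing $w$ with $-w$. The problem is to find

$$w_{\rm opt}=\arg\max_{\|w\|_1=1}\ \langle\tilde u(w),u\rangle^2 .$$

Any choice within $o(1)$ of the supremum will serve as $w_{\rm opt}$.

**Theorem 1.** *Almost surely, uniformly in $w\ne0$,*

$$\langle\tilde u(w),u\rangle^2\longrightarrow\begin{cases}1-\|w\|_2^2/\theta(w)^2,&\theta(w)>\|w\|_2,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

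*If $\|\theta\|_2>1$, then $w_{\rm opt}\to\theta/\|\theta\|_1$ almost surely.*

Rescaled to have sum one, the limit is the vector $(\theta_i/\sum_j\theta_j)_i$ of [1]. The condition $\|\theta\|_2>1$ is tacit there. Without it the limit (3), which is the function maximized in [1], vanishes identically. All weights are then asymptotically useless, and we make no claim about the finite-$N$ maximizer.

For a symmetric $n\times n$ matrix $A$, let $\lambda(A)$ be its largest eigenvalue and let $G_A(z)=n^{-1}\operatorname{Tr}(z-A)^{-1}$. For $g>0$, let $K_A(g)$ be the unique $z>\lambda(A)$ with $G_A(z)=g$. Thus $K_A(g)-1/g$ is the R-transform of the spectrum of $A$.

A random symmetric matrix $Z$ is *invariant* if orthogonal conjugation preserves its law. Its *$(g,u)$-tilt* is the random matrix whose law is that of $Z$ reweighted by $\exp(ng\,u^TZu/2)$. This weight is integrable in all our applications.

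**Lemma 1.** *Let $Y$ be the $(g,u)$-tilt of an invariant $n\times n$ matrix. For $\varepsilon>0$,*

$$\mathbb P\big(|K_Y(g)-1/g-u^TYu|>\varepsilon/g\big)\le Ce^{-cn},$$

*where $C,c>0$ depend only on $\varepsilon$.*

*Proof.* Write the invariant matrix as $O^TDO$, with $D$ diagonal and $O$ an independent Haar matrix, and condition on $D$. The matrix $B=g(K_D(g)-D)$ is positive definite, and the numbers $p_k=1/(nB_{kk})$ sum to one. Put $v=Ou$ and

$$s=v^TBv=g\,(K_Y(g)-u^TYu).$$

Under the tilt, $v$ has density proportional to $e^{-ns/2}$ on the sphere. We must show that $s$ is near 1.

Let $\xi$ be a standard Gaussian vector. The direction of $B^{-1/2}\xi$ has density proportional to $\int_0^\infty r^{n-1}e^{-r^2s/2}\,dr$, hence to $s^{-n/2}$. (These two densities are also compared in [10], for sampling.) At that direction $s$ takes the value

$$S=\frac{n^{-1}\sum_k\xi_k^2}{\sum_k p_k\xi_k^2}.$$

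With $h(s)=se^{1-s}$, it follows that

$$\mathbb P(|s-1|>\varepsilon\mid D)=\frac{\mathbb E[h(S)^{n/2};\,|S-1|>\varepsilon]}{\mathbb E[h(S)^{n/2}]}.$$

The function $h$ increases to $h(1)=1$ and then decreases. Choose $\rho<1$ and $\delta>0$ so that $h\le\rho$ when $|s-1|>\varepsilon$ and $h\ge\sqrt\rho$ when $|s-1|\le\delta$. The ratio is then at most $\rho^{n/4}/\mathbb P(|S-1|\le\delta)$.

It remains to bound this last probability below, uniformly in $(p_k)$, for large $n$. Fix $0<\alpha<1/4$. At most $\alpha^{-3}$ indices have $p_k>\alpha^3$, so with probability at least some $c_\alpha>0$ they all satisfy $|\xi_k^2-1|\le\alpha$. The sum of $p_k(\xi_k^2-1)$ over the other indices is independent of these and has variance at most $2\alpha^3$. It therefore lies in $[-\alpha,\alpha]$ with probability at least $1/2$.

So the denominator of $S$ is within $2\alpha$ of 1 with probability at least $c_\alpha/2$. The numerator tends to 1 in probability. Taking $\alpha$ small in terms of $\delta$ finishes the proof. □

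The next lemma passes from eigenvalues to eigenvectors. It is a standard convexity argument; compare [6, Theorem 2.9].

**Lemma 2.** *Suppose that $\lambda(A_N+suu^T)\to\Lambda(s)$ for all rational $s>t_*$, where $\Lambda$ is $C^1$ on $(t_*,\infty)$. Let $t_N\to t$, and let $v_N$ be a top unit eigenvector of $A_N+t_Nuu^T$. If $t>t_*$, then $\langle v_N,u\rangle^2\to\Lambda'(t)$. If $t\le t_*$ and $\Lambda'(t_*+)=0$, then $\langle v_N,u\rangle^2\to0$.*

*Proof.* Let $v,v'$ be top unit eigenvectors at parameters $s<s'$. Using each as a test vector for the other matrix gives

$$\langle v,u\rangle^2\le\frac{\lambda(A_N+s'uu^T)-\lambda(A_N+suu^T)}{s'-s}\le\langle v',u\rangle^2 .$$

Hence $\langle v_N,u\rangle^2$ is at most any difference quotient to the right of $t_N$, and at least any to its left. Let $N\to\infty$, and then let rational $s,s'$ decrease to $\max(t,t_*)$. If $t>t_*$, also let them increase to $t$. □

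**Lemma 3.** *If $X$ is a Wigner matrix satisfying (2) and $t>1$, then $\lambda(X+tuu^T)\to t+1/t$ almost surely.*

*Proof. Gaussian entries.* Here $X$ has density proportional to $\exp(-N\operatorname{Tr}X^2/4)$. Completing the square shows that its $(g,u)$-tilt is $Y_g=X+guu^T$. Since $u^TXu\sim\mathcal N(0,2/N)$, Lemma 1 and Borel–Cantelli give

$$z_g:=K_{Y_g}(g)\longrightarrow g+1/g\quad\text{a.s.}$$

For large $N$ we therefore have $z_t>z_1$, and so $G_{Y_1}(z_t)<1$. By interlacing, the $(k+1)$st largest eigenvalue of $Y_t$ is at most the $k$th largest of $Y_1$. Thus

$$t=G_{Y_t}(z_t)\le\frac1{N(z_t-\lambda(Y_t))}+1 .$$

This gives $0<z_t-\lambda(Y_t)\le 1/(N(t-1))$, which proves the Gaussian case.

*General entries.* We compare $X$ with an independent Gaussian Wigner matrix $X'$ by Lindeberg's method, using the interpolation of [11]. See [7], [12] for much more general comparisons.

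We may assume $\eta\le1/6$. Set to zero all entries of $X$ and $X'$ of modulus above $N^{-\eta}$. Almost surely this changes only finitely many matrices. By (2), the first two moments of corresponding entries now agree up to $O(N^{-3/2})$, and their third absolute moments are $O(N^{-3/2})$.

Put $\beta=\log^2N$ and $F(M)=\log\operatorname{Tr}e^{\beta M}$, so that $0\le F/\beta-\lambda\le1/\log N$. Fix $k\le l$, let $\partial$ denote differentiation in the entry $M_{kl}=M_{lk}$, and put

$$Q=(e^{\beta M})_{kk}+(e^{\beta M})_{ll},\qquad r_{kl}=Q/\operatorname{Tr}e^{\beta M}\le2 .$$

For $a,b\in\{k,l\}$ and $0\le s\le1$, the Cauchy–Schwarz and Jensen inequalities give $|(e^{s\beta M})_{ab}|\le Q^s$. By Duhamel's formula, $\beta^{-j}\partial^j(e^{\beta M})_{ab}$ is an average of sums of at most $2^j$ products of such entries. In each product the exponents $s$ add to one, so $|\partial^j(e^{\beta M})_{ab}|\le(2\beta)^jQ$. Since $\partial\operatorname{Tr}e^{\beta M}=(2-\delta_{kl})\beta(e^{\beta M})_{kl}$, we obtain

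$$|\partial^jF|\le C\beta^jr_{kl}\quad(j=1,2,3),\qquad|\partial\log r_{kl}|\le C\beta .$$

In particular, $r_{kl}$ changes by a bounded factor when the entry moves by at most $2N^{-\eta}$.

Let $M_p$ be $tuu^T$ plus a symmetric matrix whose entries are taken independently from $X$ with probability $p$, and from $X'$ otherwise. Then $\frac d{dp}\mathbb EF(M_p)$ is the sum over $k\le l$ of the expected change in $F$ when that noise entry is switched from $X'_{kl}$ to $X_{kl}$. Expand $F$ to second order in that entry about zero. The bounds above and the identity $\sum_{k\le l}r_{kl}=N+1$ give

$$\Big|\frac d{dp}\mathbb EF(M_p)\Big|\le C\beta^3N^{-3/2}\,\mathbb E\sum_{k\le l}r_{kl}(M_p)=O(\beta^3N^{-1/2}).$$

Hence $\mathbb E\lambda(M_1)-\mathbb E\lambda(M_0)\to0$.

Talagrand's inequality [13] states that a convex 1-Lipschitz function of independent variables in $[-a,a]$ deviates from its mean by more than $\varepsilon$ with probability at most $Ce^{-c\varepsilon^2/a^2}$, for absolute $C,c>0$. It applies to $\lambda/\sqrt2$ with $a=N^{-\eta}$. So $\lambda(M_1)-\lambda(M_0)\to0$ almost surely. □

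*Remark.* Lemma 3 also holds if $\sqrt NX$ is the corner of an infinite array with finite fourth moments, i.i.d. on the diagonal and i.i.d. above it. The Bai–Yin theorem [3] says that a centered matrix of this kind, with off-diagonal variance $\sigma^2/N$, has norm tending to $2\sigma$ almost surely. Truncate the array at a large constant, recenter and rescale. The result satisfies (2), and it differs from $X$ by such a matrix with $\sigma$ arbitrarily small.

*Proof of Theorem 1.* By scaling, take $\|w\|_2=1$. Then $X(w)$ is itself a Wigner matrix to which Lemma 3 applies. So, almost surely,

$$\lambda(X(w)+suu^T)\to s+1/s$$

for all rational $s>1$ and all $w$ in a countable dense subset of the sphere. Including the signed coordinate vectors in this subset shows that $\sup_N\|X_i\|<\infty$. The left side is therefore Lipschitz in $w$, uniformly in $N$, and the same limit holds along every convergent sequence $w_N$.

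Lemma 2, with $t_*=1$ and $t_N=\theta(w_N)$, gives (3) along every such sequence. The sphere is compact and the limit is continuous, so the convergence is uniform.

If $\|\theta\|_2>1$, Cauchy–Schwarz shows that $\theta/\|\theta\|_1$ is the only maximizer of the limit on the compact set $\|w\|_1=1$. Uniform convergence forces $w_{\rm opt}$ to converge to it. □

## III. The OptFuse objective for invariant noise

Now let $X_i=O_i^TD_iO_i$, where the $O_i$ are independent Haar orthogonal matrices, independent of the diagonal matrices $D_i$. Assume that, almost surely, the spectral distribution of $D_i$ tends to a compactly supported law $\mu_i$, and its extreme eigenvalues tend to the ends of the support. This holds when the eigenvalues are sampled from $\mu_i$, as in [1]. We condition on the $D_i$ throughout. The vector $u$ is uniform on the sphere and independent of the noise.

For a compactly supported law $\nu$, put

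$$G_\nu(z)=\int\frac{d\nu(x)}{z-x},\qquad b_\nu=\max\operatorname{supp}\nu,\qquad t_\nu=\frac1{G_\nu(b_\nu+)}\ge0 .$$

The inverse $G_\nu^{-1}$ is taken to the right of the support for positive arguments, and to the left for negative ones. Define $L_\nu(t)=G_\nu^{-1}(1/t)$ for $t>t_\nu$, and $L_\nu(t)=b_\nu$ for $0<t\le t_\nu$. We use two elementary facts.

- **(a)** $L_\nu$ is convex, it is analytic on $(t_\nu,\infty)$, and $L_\nu(t)-t$ is bounded and nonincreasing. Indeed, Cauchy–Schwarz gives $2G_\nu'^2\le G_\nu G_\nu''$ on $(b_\nu,\infty)$, so the increasing function $1/G_\nu$ is concave there. Also $1/G_\nu(z)-z$ is bounded, and a bounded convex function on $(0,\infty)$ is nonincreasing.
- **(b)** If the spectral distribution of $A_N$ tends to $\nu$ and $\lambda(A_N)\to b_\nu$, then $K_{A_N}(1/t)\to L_\nu(t)$. Indeed, $G_{A_N}$ converges on $(b_\nu,\infty)$ to the strictly decreasing function $G_\nu$, and $K_{A_N}>\lambda(A_N)$.

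Fix $w$, let $\nu_i$ be the image of $\mu_i$ under $x\mapsto w_ix$, and set

$$L(t)=t+\sum_{i=1}^q\big(L_{\nu_i}(t)-t\big),\qquad t_0=\max_i t_{\nu_i}.$$

By (a), $L$ is convex, tends to infinity, and is nonincreasing on $(0,t_0]$. Let $(t_*,\infty)$ be the largest open interval on which it strictly increases. Then $t_*\ge t_0$ and $L(t_*+)=\inf L$. The next theorem shows that $L$ describes the fused noise.

**Theorem 2.** *Almost surely, the spectral distribution of $X(w)$ tends to a deterministic law $\mu_w$, and $\lambda(X(w))\to b_{\mu_w}$. Moreover $t_{\mu_w}=t_*$, and $G_{\mu_w}^{-1}(1/t)=L(t)$ for all $t>t_*$.*

*Proof. Tilt.* Write $X=X(w)$, fix $t>0$, and put $g=1/t$ and $n=N+1$. Let $d_{i,1}\ge\dots\ge d_{i,N}$ be the eigenvalues of $w_iX_i$, and set $d_{i,0}=d_{i,1}$. Take independent invariant $n\times n$ matrices $Z_i$ with eigenvalues $d_{i,0},\dots,d_{i,N}$, and let $Y_i$ be independent $(g,e_n)$-tilts of them.

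The tilting weights multiply, so $Y=\sum_iY_i$ is the $(g,e_n)$-tilt of the invariant matrix $\sum_iZ_i$. Apply Lemma 1 to every term of the identity $Y_{nn}=\sum_i(Y_i)_{nn}$. Together with (b), this gives

$$K_Y(g)=t+\sum_i\big(K_{Y_i}(g)-t\big)+o(1)\longrightarrow L(t). \tag{4}$$

*Delete.* Let $Y_i^\circ$ be $Y_i$ without its last row and column. Rotations fixing $e_n$ preserve the tilt, so $Y_i^\circ$ is invariant. By interlacing, its $k$th eigenvalue lies in $[d_{i,k},d_{i,k-1}]$.

Lower that eigenvalue to $d_{i,k}$ for each $k$, keeping the eigenvectors (chosen uniformly within any multiple eigenspace). The resulting matrices have the joint law of the $w_iX_i$. In this coupling $\sum_iY_i^\circ-X$ is positive semidefinite, and its trace is at most $\sum_i(d_{i,1}-d_{i,N})=O(1)$. In particular,

$$\lambda(X)\le\lambda(Y)<K_Y(g).$$

All these matrices have norm at most some $R$ independent of $N$ and $t$. Interlacing and the trace bound give $G_X-G_Y=O(1/N)$ uniformly on $[R+1,\infty)$. Also $K_Y(g)\ge t-R$. So (4) yields

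$$\limsup\lambda(X)\le L(t)\quad(t>0),\qquad G_X(L(t))\to1/t\quad(t>2R+1). \tag{5}$$

The failure probabilities in Lemma 1 are summable in $N$. Hence (5) holds almost surely for the original matrices, for all rational $t$ at once.

*Identify the limit.* The second part of (5) determines the Cauchy transform of any subsequential limit of the spectral distributions. They therefore converge to a deterministic law $\mu_w$. With $b=b_{\mu_w}$, the first part gives

$$b\le\liminf\lambda(X)\le\limsup\lambda(X)\le\inf L .$$

On $(t_*,\infty)$ the function $L$ is analytic and exceeds $b$. By the identity theorem,

$$G_{\mu_w}(L(t))=1/t\qquad(t>t_*). \tag{6}$$

It remains to show that $\inf L=b$. Then $\lambda(X)\to b$, and letting $t\downarrow t_*$ in (6) gives $t_{\mu_w}=t_*$.

Suppose first that every $\nu_i$ has an atom at $b_{\nu_i}$. Then $t_0=0$, so $L$ is analytic on $(0,\infty)$. If $L(t_*+)>b$, then $G_{\mu_w}$ and $G'_{\mu_w}$ are finite at that point. Equation (6) then forces $t_*>0$, and its derivative forces $L'(t_*)\neq0$. This is impossible at a minimum.

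In general, replace each $d_{i,k}$ by $\min(d_{i,k},b_{\nu_i}-\varepsilon)$, which creates such atoms. By Weyl's inequality, $b$ moves by at most $q\varepsilon$. So does $L$, because $L_\nu$ is monotone under moving mass to the right and commutes with translations of $\nu$. Hence $|\inf L-b|\le2q\varepsilon$ for every $\varepsilon>0$. □

We can now read off the accuracy of the fused estimate. The convergence in (7) is Theorem 2 of [1], and the equality is its Theorem 3.

**Theorem 3.** *If $t=\theta(w)>t_{\mu_w}$, then almost surely*

$$\langle\tilde u(w),u\rangle^2\to-\frac1{t^2}(G_{\mu_w}^{-1})'\Big(\frac1t\Big)=1-q-\sum_{i=1}^q\Big(\frac{w_i}t\Big)^2(G_{\mu_i}^{-1})'\Big(\frac{w_i}t\Big). \tag{7}$$

*A summand with $w_i=0$ is given its limiting value $-1$.*

*Proof.* We use the usual rank-one criterion, as in [2]. Fix $z>b_{\mu_w}$ and condition on the noise. In an eigenbasis of $X=X(w)$, the vector $u$ has the law of $\xi/\|\xi\|_2$ with $\xi$ standard Gaussian. So $u^T(z-X)^{-1}u$ has the law of

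$$\frac{N^{-1}\sum_k\xi_k^2/(z-\lambda_k)}{N^{-1}\sum_k\xi_k^2},$$

where the $\lambda_k$ are the eigenvalues of $X$. By Theorem 2 the coefficients are bounded for large $N$, so both averages have fourth central moment $O(N^{-2})$. Hence $u^T(z-X)^{-1}u\to G_{\mu_w}(z)$ almost surely.

For $s>0$ and $z>\lambda(X)$, the matrix $z-X-suu^T$ is positive definite exactly when $s\,u^T(z-X)^{-1}u<1$. For $s>t_*$, taking rational $z$ on either side of $L(s)$ gives $\lambda(X+suu^T)\to L(s)$. By Lemma 2, $\langle\tilde u(w),u\rangle^2\to L'(t)$.

The two expressions in (7) are the derivatives of the two sides of $G_{\mu_w}^{-1}(1/t)=L(t)$. This is because $L_{\nu_i}(t)=w_iG_{\mu_i}^{-1}(w_i/t)$ when $w_i\ne0$, and $L_{\nu_i}(t)=t$ when $w_i=0$. □

Both expressions in (7) are unchanged under $w\mapsto-w$. This gives the same formula for the bottom eigenvector when $\theta(w)$ is below the lower threshold, which is the other case in [1].

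**Corollary 1.** *If $\theta(w)>t_0$, then $\langle\tilde u(w),u\rangle^2$ tends almost surely to the positive part of the last expression in (7). This applies whenever every sample is beyond its own threshold, $w\neq0$, and $w_i\theta_i\ge0$ for all $i$.*

*Proof.* The expression equals $L'(t)$ at $t=\theta(w)$, and only the case $t_0<t\le t_*$ remains. There $L'(t)\le0=L'(t_*)$, and Lemma 2 gives the limit zero. For the last sentence, $\theta(w)\ge w_i\theta_i>t_{\nu_i}$ when $w_i\ne0$, while $t_{\nu_i}=0$ when $w_i=0$. □

## IV. Examples

*Theorem 1 needs a tail condition.* Take $q=2$, $\theta=(1,1)$ and $X_2$ Gaussian. Let each entry of $X_1$ be symmetrically distributed and nonzero with probability $N^{-4}$, scaled to have the required variance. Almost surely $X_1=0$ for all large $N$, while $u$ is not an eigenvector of $X_2$. Then $w_{\rm opt}=(1,0)$ rather than $(1/2,1/2)$.

*Corollary 1 needs the positive part.* Corollary 2 of [1] omits it, on the ground that a convex combination of samples above threshold stays above threshold. This can fail. Take $q=3$, $\mu_i=(\delta_{-1}+\delta_1)/2$ and $\theta_i=1/6$. Each sample is above its threshold, which is zero. For equal weights, scaled to $w=(1,1,1)$,

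$$L(t)=\tfrac32\sqrt{t^2+4}-\tfrac t2,\qquad t_*=1/\sqrt2 .$$

At $t=\theta(w)=1/2$ the uncorrected formula gives $3/(2\sqrt{17})-1/2<0$. The true limit is zero.

## V. Conclusion

One estimate on a tilted diagonal entry, combined with interlacing, gives both the Gaussian outlier and the spectrum and edge of a sum of invariant matrices. Convexity turns the eigenvalue limits into the accuracy formulas of [1]. For Wigner noise it also makes the convergence uniform in the weights. This justifies exchanging the limit with the maximization, a step that [1] leaves implicit.

## References

[1] H. Nayar and R. R. Nadakuditi, "OptFuse: Low-rank factor estimation by optimal data-driven linear fusion of multiple signal-plus-noise matrices," *18th Int. Conf. on Information Fusion*, 2015.

[2] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, vol. 227, 2011.

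[3] Z. D. Bai and Y. Q. Yin, "Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix," *Ann. Probab.*, vol. 16, 1988.

[4] D. Voiculescu, K. Dykema and A. Nica, *Free Random Variables*, Amer. Math. Soc., 1992.

[5] B. Collins and C. Male, "The strong asymptotic freeness of Haar and deterministic matrices," *Ann. Sci. Éc. Norm. Supér.*, vol. 47, 2014.

[6] A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel, "Matrix concentration inequalities and free probability II. Two-sided bounds and applications," arXiv:2406.11453.

[7] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, vol. 34, 2024.

[8] A. Guionnet and M. Maïda, "A Fourier view on the R-transform and related asymptotics of spherical integrals," *J. Funct. Anal.*, vol. 222, 2005.

[9] A. Guionnet and M. Maïda, "Large deviations for the largest eigenvalue of the sum of two random matrices," *Electron. J. Probab.*, vol. 25, 2020.

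[10] J. T. Kent, A. M. Ganeiber and K. V. Mardia, "A new unified approach for the simulation of a wide class of directional distributions," *J. Comput. Graph. Statist.*, vol. 27, 2018.

[11] A. Knowles and J. Yin, "Anisotropic local laws for random matrices," *Probab. Theory Related Fields*, vol. 169, 2017.

[12] J. A. Tropp, "Comparison theorems for the extreme eigenvalues of a random symmetric matrix," arXiv:2603.04365.

[13] M. Talagrand, "A new look at independence," *Ann. Probab.*, vol. 24, 1996.
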